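# Class2Simi in the Worst Case: An Exact Noise Reduction Theorem for Learning with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy class labels can be converted into noisy *similarity labels*, which record whether two instances share a class. Wu et al. (2021) showed that this conversion reduces the noise rate for at least eight balanced classes under class-dependent noise. How noisy can the similarity labels be in general? We give the exact worst case for every number of classes, every class prior and every bound on the class noise rate. The noise may be instance-dependent or adversarial. For $c$ balanced classes and noise rate $\rho\le 1-1/c$, the worst case is $4\rho/c+(c-4)\rho^2/(c-1)$, so the noise rate is guaranteed not to increase *if and only if* $c\ge4$. No unbalanced prior has this guarantee at all noise rates. When the two largest classes hold less than half of the data, we determine the exact rate at which it is lost. We also obtain exact results when the two kinds of similarity error have different weights.

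## 1 Introduction

Large datasets usually contain wrong labels, and most remedies treat one example at a time, for instance by correcting the loss (Patrini et al., 2017) or selecting reliable examples (Han et al., 2018). Classifiers can also be trained from pairs (Hsu et al., 2019). The Class2Simi framework of Wu et al. (2021) exploits the fact that a pair can have a correct similarity label even when its class labels are wrong. Its main guarantee, their Theorem 2, says that similarity labels have a lower noise rate than class labels when the classes are balanced, the noise is class-dependent and there are $c\ge8$ classes.

That theorem does not say how large the reduction is, whether eight classes are needed, or what happens on unbalanced data. All three issues come down to one question: given the class prior and the class noise rate, how large can the similarity noise rate be?

This is a quadratic maximization problem that is in general not concave. We solve it by showing that every noise pattern can be replaced by a worse one in which all wrong labels name the same class. Let $p_1\ge\dots\ge p_c$ be the prior. At any noise rate $\rho\le1-p_1$, the answer is
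$$
2p_1\rho+\rho^2+\sum_{i\ge2}(2p_ix_i-3x_i^2),\qquad x_i=\min\{p_i,(p_i/3+\theta)_+\},
$$
where $\theta$ is chosen so that $\sum_{i\ge2}x_i=\rho$.

Our contributions are the following.

- We determine the worst-case similarity noise rate with no assumption on the prior, the number of classes or the noise mechanism (Theorems 1 and 2).
- For balanced data, we replace $c\ge8$ by the optimal condition $c\ge4$ and give the exact guaranteed reduction (Theorem 3(a)).
- For unbalanced data, we locate the noise rate at which the guarantee fails. In particular, if no class exceeds 20% of the data, every positive noise rate up to 50% is strictly reduced (Theorem 3(b)–(d)).
- For balanced data, we find all weightings of similar and dissimilar pairs under which the guarantee holds (Theorem 4).

Section 2 gives the setting and earlier work. Section 3 states the results, Section 4 evaluates them on examples, and Section 5 concludes. The appendices contain all proofs.

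## 2 Problem Setup and Related Work

Let $Y$ and $\bar Y$ be the clean and noisy labels of an instance $X$, with values in $[c]=\{1,\dots,c\}$ and $c\ge2$. Put $P_{ij}=\Pr(Y=i,\bar Y=j)$. The row sums of $P$ form the prior $p$, ordered so that $p_1\ge\dots\ge p_c>0$. The column sums form a vector $q$. The *class noise rate* is $\rho_c=1-\operatorname{tr}P$. Norms are Euclidean for vectors and Frobenius for matrices, and $t_+=\max\{t,0\}$.

For two independent examples, let $H=\mathbf 1[Y=Y']$ and $\bar H=\mathbf 1[\bar Y=\bar Y']$. A pair is wrongly *merged* or wrongly *split* with probabilities
$$
\mu=\Pr(H=0,\bar H=1)=\|q\|^2-\|P\|^2,\qquad
\sigma=\Pr(H=1,\bar H=0)=\|p\|^2-\|P\|^2. \tag{1}
$$
The *similarity noise rate* is $\rho_s=\mu+\sigma$. Wu et al. (2021) argue that merging is the more harmful error, so we also consider
$$
\rho_{s,\gamma}=\mu+\gamma\sigma=\gamma\rho_s+(1-\gamma)\mu,\qquad 0<\gamma\le1.
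$$

These quantities depend on the law of $(X,Y,\bar Y)$ only through $P$. Our upper bounds therefore cover instance-dependent noise. They also cover an adversarially corrupted dataset of size $n$: take its empirical distribution and count all $n^2$ ordered pairs. (Counting only distinct pairs multiplies $\rho_s$ by $n/(n-1)$.) Conversely, every $P$ is realized by class-dependent noise with transition matrix $T_{ij}=P_{ij}/p_i$.

Earlier work falls into two groups. The first studies noise in pairwise supervision, and Theorem 2 of Wu et al. (2021) is the closest result. Le and Odobez (2018) and Fonseca and Guidetti (2022) calculate pair noise rates under uniform label noise. Dan et al. (2020) learn binary classifiers from noisy similar and dissimilar pairs.

The second group compares partitions. There $\rho_s$ is the Mirkin distance, the population form of one minus the Rand index, and (1) is standard (Rand, 1971; Mirkin, 1996). Meilă (2012) proved that this distance and the misclassification error bound each other near zero. An elementary bound of that kind is $\rho_s\le2(p_1+\max_jq_j)\rho_c$. For balanced classes it gives $4\rho_c/c+2\rho_c^2$, which has the right slope at zero but certifies nothing when $c=4$ or $\rho_c\ge1/2$. Chacón (2021) conjectured that tables supported on one row and one column maximize the Rand distance for given numbers of clusters. Liu et al. (2026) approximate its minimum when both marginals are given. Our problem fixes the clean marginal together with the noise budget, as a noise reduction guarantee requires.

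## 3 Class2Simi meets worst-case noise

We first identify the shape of the worst noise. We then compute its similarity noise rate and compare it with the class noise rate.

### 3.1 Reduction to a single sink

For $k\in[c]$ and $0\le\rho\le1-p_k$, let
$$
\mathcal X_k(\rho)=\Big\{(x_i)_{i\ne k}:\ 0\le x_i\le p_i,\ \sum_{i\ne k}x_i=\rho\Big\}.
$$
For $x\in\mathcal X_k(\rho)$, the *single-sink noise* $P^{k,x}$ gives label $k$ to mass $x_i$ of each class $i\ne k$ and leaves all other labels correct. Its class noise rate is $\rho$, and (1) gives
$$
\mu(P^{k,x})=2p_k\rho+\rho^2-\|x\|^2,\qquad \sigma(P^{k,x})=2\sum_{i\ne k}x_i(p_i-x_i). \tag{2}
$$

**Theorem 1.** *Let $P$ have prior $p$ and class noise rate $\rho\le1-p_1$. There are $k\in[c]$ and $x\in\mathcal X_k(\rho)$ such that*
$$
\rho_s(P^{k,x})\ge\rho_s(P)\qquad\text{and}\qquad\mu(P^{k,x})\ge\mu(P).
$$

The proof is in Appendix A.

The condition $\rho\le1-p_1$ says that the noisy labels are at least as accurate as the best constant label. Simply redirecting every error to one class does not prove the theorem. The errors of the sink class must be moved to other classes, which have limited capacity. Also, if one class supplies most of the errors, sending them all to the same label can lower $\rho_s$. The proof redistributes the errors to deal with both obstacles.

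### 3.2 The exact similarity noise rate

Define
$$
F_{p,\gamma}(\rho)=\max\{\rho_{s,\gamma}(P):\ P\text{ has prior }p,\ \rho_c(P)\le\rho\},\qquad F_p=F_{p,1}.
$$

**Theorem 2 (main result).** *Let $c\ge2$, let $p$ be any prior, and let $0<\gamma\le1$.*

*(a) For $0\le\rho\le1-p_1$, choose $\theta\in\mathbb R$ so that the numbers*
$$
x_i=\min\Big\{p_i,\Big(\frac{\gamma p_i}{1+2\gamma}+\theta\Big)_+\Big\} \tag{3}
$$
*sum to $\rho$ over $i\ge2$. Then*
$$
F_{p,\gamma}(\rho)=2p_1\rho+\rho^2+\sum_{i\ge2}\big(2\gamma p_ix_i-(1+2\gamma)x_i^2\big). \tag{4}
$$
*The maximum is attained by $P^{1,x}$, whose class noise rate is exactly $\rho$.*

*(b) For $1-p_1\le\rho\le1$, put $\beta=((1+\gamma)p_1-1)_+$ and $B=\min\{\rho-1+p_1,\ (c-1)\beta/(c\gamma)\}$. Then*
$$
F_{p,\gamma}(\rho)=1-\|p\|^2+2\beta B-\frac{\gamma c}{c-1}B^2.
$$

The proof is in Appendix B.

**Remark 1.** The worst case occurs for ordinary transition matrices. If $\gamma=1$ and $\rho\le(1-p_1)/3$, then $\theta\le0$, so every class keeps at least two thirds of its labels. The extremal transition matrix is then diagonally dominant and invertible.

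### 3.3 When the noise rate is reduced

Comparing $F_p(\rho)$ with $\rho$ gives sharp conditions for noise reduction.

**Theorem 3.**

*(a) If the classes are balanced, then*
$$
F_p(\rho)=\frac{4\rho}{c}+\frac{c-4}{c-1}\rho^2\qquad(0\le\rho\le1-1/c),
$$
*and $F_p(\rho)=1-1/c$ for larger $\rho$. The inequality $\rho_s\le\rho_c$ holds for every noise if and only if $c\ge4$. For $c\ge5$, equality holds exactly when $\rho_c=0$ or $\bar Y$ is almost surely constant. For $c=4$, equality is attained at every noise rate in $[0,3/4]$.*

*(b) If the classes are unbalanced, some noise has $\rho_s>\rho_c$. If moreover $p_1+p_2<1/2$, the equation $F_p(\rho)=\rho$ has a unique root $\rho_0$ in $(0,1-p_1)$. Every noise with $0<\rho_c<\rho_0$ has $\rho_s<\rho_c$. At every rate in $(\rho_0,1-p_1]$, some noise has $\rho_s>\rho_c$.*

*(c) If $p_1+p_2>1/2$, then at every sufficiently small positive rate some noise has $\rho_s>\rho_c$.*

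*(d) If $p_1\le1/5$, every noise with $0<\rho_c\le1-\frac52p_1$ has $\rho_s<\rho_c$.*

The proof is in Appendix C.

**Remark 2.** Part (a) improves Theorem 2 of Wu et al. (2021). It also identifies the two degenerate cases that must be excluded if that theorem is read as a strict inequality. On the boundary $p_1+p_2=1/2$, formula (4) still decides whether reduction is guaranteed at any given rate up to $1-p_1$.

### 3.4 Reweighting similar and dissimilar pairs

With balanced classes, only a fraction $1/c$ of the pairs are similar. To see how much the reduction owes to their rarity, let $T_{s,mn}=\Pr(\bar H=n\mid H=m)$ and define
$$
R_\omega=\omega T_{s,10}+(1-\omega)T_{s,01},\qquad 0\le\omega\le1.
$$
This is the noise rate when truly similar pairs have total weight $\omega$. In particular, $R_{1/c}=\rho_s$.

**Theorem 4.** *Let the classes be balanced, let $\rho\le1-1/c$, and put $t=c\rho/(c-1)$. Among all noise of rate $\rho$,*
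$$
\max R_\omega=
\begin{cases}
(1-2\omega)\dfrac{2t+(c-2)t^2}{c}+\omega\,t(2-t),&\omega\le1/2,\\[8pt]
\dfrac{1+(c-2)\omega}{c}\,t(2-t),&\omega\ge1/2.
\end{cases}
$$
*Single-sink noise attains the first value and symmetric noise attains the second. Moreover, $R_\omega\le\rho_c$ holds for every noise, of any rate, if and only if*
$$
c\ge4\qquad\text{and}\qquad\frac1c\le\omega\le\frac{c-3}{2c-4}.
$$

The proof is in Appendix D. It does not use Theorem 2, so it also gives an independent derivation of the formula in Theorem 3(a).

With many classes, similar pairs can thus receive almost half of the weight without losing the guarantee. In the other direction, Wu et al. (2021) suggest that extra weight on dissimilar pairs would strengthen the reduction. Theorem 4 shows that this does not hold uniformly over the noise.

## 4 Numerical Examples

Table 1 evaluates $F_p$ to three decimals. Its entries come from the formulas above and involve no simulation.

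**Table 1.** Worst-case similarity noise rate at class noise rate $\rho$.

| Prior | $\rho=0.2$ | $\rho=0.4$ | $\rho=0.6$ |
|---|---|---|---|
| Balanced, $c=3$ | 0.247 | 0.453 | 0.620 |
| Balanced, $c=4$ | 0.200 | 0.400 | 0.600 |
| Balanced, $c=5$ | 0.170 | 0.360 | 0.570 |
| Balanced, $c=10$ | 0.107 | 0.267 | 0.480 |
| Balanced, $c=100$ | 0.047 | 0.171 | 0.373 |
| $(0.3,0.1,\dots,0.1)$, $c=8$ | 0.183 | 0.411 | 0.686 |
| $(0.2,0.1,\dots,0.1)$, $c=9$ | 0.145 | 0.340 | 0.585 |

**Balanced priors.** As $c$ grows, the worst case tends to $\rho^2$ rather than to zero, because the mislabeled points can all be merged with one another.

**Unbalanced priors.** For $\rho\le1-p_1$, the last two rows have $F_p(\rho)=0.8\rho+\frac47\rho^2$ and $F_p(\rho)=0.6\rho+\frac58\rho^2$. Their thresholds are $\rho_0=0.35$ and $\rho_0=0.64$.

## 5 Conclusion

We have determined the largest similarity noise rate compatible with a given class prior and noise budget. Four balanced classes are necessary and sufficient for the conversion never to increase the noise rate. For unbalanced data, the guarantee is governed by an explicit function of the prior. These results concern the labels themselves, and their effect on the accuracy of a trained classifier remains a separate question.

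## Appendix A. Proof of Theorem 1

For a vector $w$, write $|w|=\sum_jw_j$ for the signed sum of its entries, and put
$$
\Gamma(w)=|w|^2-\|w\|^2=\sum_{i\ne j}w_iw_j.
$$
On nonnegative vectors, the quadratic form $\Gamma$ is nonnegative, superadditive and nondecreasing in each coordinate. Part (a) of the next lemma is the familiar concavity of the Gini impurity.

**Lemma 1.** *Let $A$ be a nonnegative matrix with rows $A_i$, row sums $a_i$, column-sum vector $b$ and total sum $N$. Let $a_r=\max_ia_i$ and $K(A)=\Gamma(b)-2\sum_i\Gamma(A_i)$. Then:*

*(a) $N\sum_i\Gamma(A_i)\le a_r\Gamma(b)$. In particular, $K(A)\ge0$ if $2a_r\le N$.*

*(b) $K(A)\ge\|2A_r-b\|^2-(2a_r-N)^2$.*

*Proof.* We may assume $N>0$ and discard zero rows. Cauchy–Schwarz gives $b_j^2/N\le\sum_iA_{ij}^2/a_i$. Summing over $j$ yields $\sum_i\Gamma(A_i)/a_i\le\Gamma(b)/N$, which implies (a).

For (b), put $z=b-A_r$. By superadditivity and the parallelogram identity,
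$$
K(A)\ge\Gamma(A_r+z)-2\Gamma(A_r)-2\Gamma(z)=-\Gamma(A_r-z).\qquad\square
$$

### A.1 A comparison identity

Let $d_i=P_{ii}$. Choose $k$ with $d_k=\max_id_i$, and put $I=[c]\setminus\{k\}$. Set the diagonal of $P$ to zero. Call row $k$ of the resulting matrix $v$, and call the matrix of the remaining rows $A$. Let $a,b,N$ be as in Lemma 1, and put $\alpha=|v|$. Then
$$
\rho=\alpha+N,\qquad p_k=d_k+\alpha,\qquad p_i=d_i+a_i\ \ (i\in I),\qquad q=d+v+b.
$$
Since $|d|=1-\rho\ge p_1$, we have
$$
\sum_{j\ne i}d_j\ge p_i-d_i\qquad\text{for all }i. \tag{5}
$$

Call $y\in\mathbb R^I$ *admissible* if $|y|=\alpha$ and $-a_i\le y_i\le d_i$ for all $i\in I$. In that case $x=a+y\in\mathcal X_k(\rho)$. Expanding (1) gives
$$
\begin{aligned}
\rho_s(P)-\|p\|^2&=-d_k^2-\sum_{i\in I}(d_i-v_i)^2+2\langle d+v,b\rangle+N^2-2\|a\|^2-K(A),\\
\rho_s(P^{k,x})-\|p\|^2&=2\rho^2-(d_k-N)^2-\sum_{i\in I}(d_i-y_i)^2-2\|a+y\|^2.
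\end{aligned}
$$
Hence the gain $G=\rho_s(P^{k,x})-\rho_s(P)$ equals $G_1+G_2+G_3+G_4$, where
$$
\begin{aligned}
G_1&=2\sum_{j\in[c]}b_j(d_k-d_j+\alpha-v_j),& G_2&=K(A),\\
G_3&=\sum_{i\in I}\big[(d_i-v_i)^2-(d_i-y_i)^2\big],& G_4&=2\alpha N+2\alpha^2-4\langle a,y\rangle-2\|y\|^2.
\end{aligned}
$$
Every coefficient $d_k-d_j+\alpha-v_j$ is nonnegative.

By (5) and continuity, there is $\tau_1\in[0,d_k]$ with $\sum_{i\in I}(d_i-\tau_1)_+=\alpha$. Choose $r\in I$ maximizing $a_r$, and put $\Delta=2a_r-N$. We now find an admissible $y$ with $G\ge0$.

### A.2 The case $\Delta\le0$

Take $y_i=(d_i-\tau_1)_+$, which is admissible. We have $G_1\ge0$, and $G_2\ge0$ by Lemma 1(a). Since $d_i-y_i\le\tau_1$, with equality whenever $y_i>0$,
$$
G_3=\sum_{i\in I}(y_i-v_i)^2+2\sum_{i\in I}(d_i-y_i)(y_i-v_i)\ge2(\tau_1\alpha-\tau_1\alpha)=0.
$$
Finally, $a_i\le N/2$ and $\|y\|^2\le\alpha^2$ give $G_4\ge0$.

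### A.3 The case $\Delta>0$

Put $J=I\setminus\{r\}$ and $R=N-a_r$, so that $\Delta=a_r-R$. Since $|2A_r-b|=\Delta$, we can choose a vector $h$ with
$$
0\le h\le(2A_r-b)_+,\qquad|h|=\Delta.
$$
Then $h\le A_r\le b$ coordinatewise, and $h_r=0$. Write
$$
U=\sum_{j\in J}h_j,\qquad V=\sum_{j\in J}v_j,\qquad D=\sum_{j\in J}d_j.
$$
Thus $\Delta=h_k+U$ and $\alpha=v_r+V$.

**Construction.** Choose $\tau_2\in[0,d_k]$ with $\sum_{j\in J}(d_j-\tau_2)_+=\min\{U/2,D\}$, taking $\tau_2=0$ if $D\le U/2$. Define
$$
\tau=\min\{\tau_1,\tau_2\},\qquad y_j=(d_j-\tau)_+\ \ (j\in J),\qquad s=\sum_{j\in J}y_j,\qquad y_r=\alpha-s.
$$
Because $\tau\le\tau_1$,
$$
y_r\le(d_r-\tau)_+,\qquad\text{with equality if }\tau=\tau_1. \tag{6}
$$
If $\tau\ne\tau_1$, then $s\le U/2\le\Delta\le a_r$. In both cases $-a_r\le y_r\le d_r$, so $y$ is admissible.

Put $\lambda=d_k-\tau$ and $m=\max_{j\in J}y_j$, with $m=0$ if $J$ is empty. Then $0\le m\le\min\{s,\lambda\}$.

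**Reduction to a scalar inequality.** From $h\le b$ and Lemma 1(b),
$$
\begin{aligned}
G_1&\ge2\alpha\Delta+2d_kU-2\sum_{j\in J}h_j(d_j+v_j),\\
G_2&\ge\|h\|^2-\Delta^2=\sum_{j\in J}h_j^2-2h_kU-U^2.
\end{aligned}
$$
From $\langle a,y\rangle\le a_r(\alpha-s)+Rs$ and $\|y\|^2\le(\alpha-s)^2+sm$,
$$
G_4\ge-2\alpha\Delta+4s(\Delta+\alpha)-2s^2-2sm.
$$
The terms indexed by a given $j\in J$ in $G_3$ and in the bounds for $G_1$ and $G_2$ add up to
$$
E_j=(h_j-v_j)^2-2d_j(h_j+v_j)+2d_jy_j-y_j^2.
$$
Using $d_j\le\tau+y_j$ and $d_jy_j=\tau y_j+y_j^2$, we get
$$
E_j+2\tau(h_j+v_j-y_j)\ \ge\ (h_j-v_j-y_j)^2-4y_jv_j\ =\ (h_j-v_j+y_j)^2-4y_jh_j.
$$
Summing either form over $J$ shows that $\sum_{j\in J}E_j\ge-2\tau(U+V-s)-4m\min\{U,V\}$. Altogether,
$$
G\ge2\lambda U-U^2+2h_k(2s-U)+4sU+4s\alpha-4m\min\{U,V\}-2s^2-2sm+Z, \tag{7}
$$
where, with $\delta=d_r-y_r$ and $y_r-v_r=V-s$,
$$
Z=(d_r-v_r)^2-\delta^2-2\tau(V-s)=2(\delta-\tau)(V-s)+(V-s)^2.
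$$

We claim that
$$
Z\ge-2\lambda s-s^2\quad\text{always},\qquad Z\ge0\quad\text{if }\tau=\tau_1. \tag{8}
$$
If $V=s$, then $Z=0$. If $V>s$, then $y_r>0$, so (6) gives $\delta\ge\tau$ and $Z\ge0$.

If $V<s$, put $e=s-V\le s$. Then $\delta-\tau=d_r-v_r+e-\tau\le\lambda+e$, so $Z\ge-2\lambda e-e^2\ge-2\lambda s-s^2$. If in addition $\tau=\tau_1$, then (6) gives $\delta\le\tau$ and $Z\ge0$. This proves (8).

**Subcase $s>U/2$.** Here necessarily $\tau=\tau_1$, so $Z\ge0$ and $\alpha\ge s$. Since $\lambda\ge m$ and $m\le s$, (7) gives
$$
G\ge2mU-U^2+4sU-4mU\ge U(2s-U)\ge0.
$$

For the other two subcases, (7), (8) and $s\alpha\ge mV$ give
$$
G\ge2\lambda(U-s)-U^2+2h_k(2s-U)+4sU-3s^2-2sm. \tag{9}
$$

**Subcase $s=U/2$.** The right side of (9) equals $s^2+2s(\lambda-m)\ge0$.

**Subcase $s<U/2$.** Since $s\ge\min\{U/2,D\}$, we must have $D<U/2$. Thus $\tau=0$ and $s=D$. Applying (5) with $i=r$ gives
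$$
\lambda=d_k\ge a_r-D\ge h_k+U-s.
$$
Substituting this and $m\le s$ into (9) yields $G\ge2h_ks+U^2-3s^2\ge0$.

### A.4 The merge probability

It remains to compare $\mu$ for the same $x=a+y$. We have
$$
\mu(P)=2\langle d,v+b\rangle+2\langle v,b\rangle+\sum_{i\ne i'}\langle A_i,A_{i'}\rangle
\le2d_k\rho+2\alpha N+\Gamma(a)\le2p_k\rho+\Gamma(a).
$$
By (2), it suffices to show $\Gamma(x)\ge\Gamma(a)$. This is immediate if $y\ge0$.

Otherwise we are in Section A.3 with $\tau\ne\tau_1$, so $s\le\Delta$. Writing $x_J$ and $a_J$ for the restrictions to $J$,
$$
\Gamma(x)=2x_r(R+s)+\Gamma(x_J)\ge2(a_r-s)(R+s)+\Gamma(a_J)=\Gamma(a)+2s(\Delta-s)\ge\Gamma(a).
$$
This completes the proof. $\square$

## Appendix B. Proof of Theorem 2

### B.1 Part (a)

Fix $\rho\le1-p_1$. Since $\rho_{s,\gamma}=\gamma\rho_s+(1-\gamma)\mu$, Theorem 1 shows that its maximum at noise rate exactly $\rho$ is attained by a single-sink noise. By (2),
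$$
\rho_{s,\gamma}(P^{k,x})=2p_k\rho+\rho^2+\sum_{i\ne k}\big(2\gamma p_ix_i-(1+2\gamma)x_i^2\big). \tag{10}
$$

**The best $x$ for a given sink.** We use the standard water-filling argument. By continuity, some $\theta$ makes the values (3) sum to $\rho$ over $i\ne k$. Each value $x_i$ maximizes
$$
2\gamma p_it-(1+2\gamma)t^2+2(1+2\gamma)\theta t\qquad\text{over }t\in[0,p_i].
$$
The sum of the terms containing $\theta$ is constant on $\mathcal X_k(\rho)$, so this $x$ maximizes (10). Note that $x_i$ is nondecreasing in $p_i$.

**The best sink is class 1.** Let $k\ne1$ and take the maximizer above, whose largest coordinate is $x_1$. Put $L=[c]\setminus\{1,k\}$ and $R=\sum_{i\in L}x_i=\rho-x_1$. We construct $x'\in\mathcal X_1(\rho)$ such that neither $\rho_s$ nor $\mu$ decreases on passing from $P^{k,x}$ to $P^{1,x'}$.

If $x_1\le p_k$, take $x'_k=x_1$ and $x'_i=x_i$ on $L$. Then $\rho_s$ increases by $2(p_1-p_k)R\ge0$, and $\mu$ increases by $2(p_1-p_k)\rho\ge0$.

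Otherwise put $\varepsilon=x_1-p_k\in(0,p_1-p_k]$. Since
$$
\sum_{i\in L}(p_i-x_i)=1-p_1-\rho+\varepsilon\ge\varepsilon,
$$
there are $\eta_i\in[0,p_i-x_i]$, $i\in L$, with sum $\varepsilon$. Take $x'_k=p_k$ and $x'_i=x_i+\eta_i$ on $L$. The change in $\rho_s$ is
$$
2(p_1-p_k)R+\varepsilon(3x_1+p_k)+\sum_{i\in L}\eta_i(2p_i-6x_i-3\eta_i).
$$
Because $p_i\ge x_i+\eta_i$ and $x_i\le\min\{x_1,R\}$,
$$
2p_i-6x_i-3\eta_i\ge-4x_i-\eta_i\ge-2x_1-2R-\varepsilon.
$$
The change is therefore at least $\varepsilon(x_1+p_k-\varepsilon)=2\varepsilon p_k\ge0$.

For $\mu$, observe that $\Gamma(x)=2x_1R+\Gamma(x_L)$ and $\Gamma(x')\ge2p_kR+\Gamma(x_L)$. By (2), the change in $\mu$ is at least $2\varepsilon\rho-2\varepsilon R\ge0$. Thus (4) is the maximum at noise rate exactly $\rho$.

**Monotonicity in $\rho$.** Set $k=1$ and $\rho=|x|$ in (10). On the box $0\le x_i\le p_i$, the derivative in $x_i$ is
$$
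2p_1+2|x|+2\gamma p_i-2(1+2\gamma)x_i\ge2(1-\gamma)x_i\ge0.
$$
For $\rho'\le\rho$, every point of $\mathcal X_1(\rho')$ lies coordinatewise below a point of $\mathcal X_1(\rho)$. Hence (4) is also the maximum over noise rates at most $\rho$.

### B.2 Part (b)

Let $P_i$ denote row $i$ of $P$. By (1),
$$
\rho_{s,\gamma}=1-\|p\|^2+(1+\gamma)\sum_i\Gamma(P_i)-\Gamma(q). \tag{11}
$$
Applying Lemma 1(a) to $P$ gives
$$
\rho_{s,\gamma}\le1-\|p\|^2-\big(1-(1+\gamma)p_1\big)\Gamma(q). \tag{12}
$$
If $\beta=0$, this proves the upper bound. The constant label $\bar Y=1$, which has noise rate $1-p_1$, attains it.

Suppose $\beta>0$. Put $z=\sum_{i\ge2}P_i$ and $w=P_1-z/\gamma$, so that $|w|=\beta/\gamma$. By superadditivity,
$$
\begin{aligned}
(1+\gamma)\sum_i\Gamma(P_i)-\Gamma(q)
&\le(1+\gamma)\big(\Gamma(P_1)+\Gamma(z)\big)-\Gamma(P_1+z)\\
&=\gamma\Gamma(w)-(1/\gamma-\gamma)\Gamma(z)\ \le\ \gamma\Gamma(w).
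\end{aligned}
$$
Since $z_1\le1-p_1-\sum_{i\ge2}P_{ii}$ and $\gamma\le1$,
$$
w_1\ge\operatorname{tr}P-\frac{1-p_1}{\gamma}\ge1-\rho-\frac{1-p_1}{\gamma}.
$$
Thus $B'=|w|-w_1$ satisfies $B'\le\rho-1+p_1$. Cauchy–Schwarz on the last $c-1$ coordinates of $w$ gives
$$
\gamma\Gamma(w)\le2\beta B'-\frac{\gamma c}{c-1}B'^2.
$$
Over $B'\le\rho-1+p_1$, the right side is largest at $B'=B$. With (11), this proves the upper bound.

To attain it, give label 1 to all of the classes $2,\dots,c$. In class 1, give each label $j\ge2$ to mass $B/(c-1)$ and leave the rest correct. This is possible because $B\le\beta/\gamma\le p_1$. The noise rate is $1-p_1+B\le\rho$. Here $\Gamma(z)=0$, $\Gamma(P_i)=0$ for $i\ge2$, and $w_j=B/(c-1)$ for $j\ge2$, so the bound is met with equality. $\square$

## Appendix C. Proof of Theorem 3

Throughout, $\gamma=1$ and $g(\rho)=F_p(\rho)-\rho$.

**Part (a).** For a balanced prior, $x_i=\rho/(c-1)$ and $\beta=0$, which gives the stated formulas. On $[0,1-1/c]$,
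$$
g(\rho)=-(c-4)\,\rho\Big(\frac1c-\frac{\rho}{c-1}\Big).
$$
In the interior of this interval, $g$ is positive for $c\le3$, zero for $c=4$ and negative for $c\ge5$. Beyond the interval, $g<0$. On the interval, $F_p(\rho)$ is attained at rate exactly $\rho$. This proves the condition $c\ge4$ and the statement for $c=4$.

For $c\ge5$, equality requires $\rho_c\in\{0,1-1/c\}$. In the second case, (12) forces $\Gamma(q)=0$, so $\bar Y$ is constant. Conversely, clean labels and constant labels both give equality.

**The shape of $g$.** For any prior, consider $\theta\in[-p_2/3,2p_2/3]$ and let
$$
n(\theta)=\#\{i\ge2:\ -p_i/3<\theta<2p_i/3\}.
$$
This counts the coordinates in (3) with $0<x_i<p_i$. It is positive in the interior of the range, nondecreasing for $\theta\le0$ and nonincreasing for $\theta\ge0$. The map $\theta\mapsto\rho=\sum_{i\ge2}x_i$ is therefore an increasing piecewise linear bijection onto $[0,1-p_1]$, with slope $n(\theta)$.

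Each counted coordinate satisfies $2p_i-6x_i=-6\theta$. Differentiating (4) away from the finitely many breakpoints gives
$$
g'(\rho)=2p_1+2\rho-6\theta-1,\qquad g''(\rho)=2-\frac6{n(\theta)}.
$$
The first expression is continuous, so $g$ is continuously differentiable on $[0,1-p_1]$. The set where $n(\theta)\ge3$ is an interval, possibly empty. Hence there are $0\le\rho_1\le\rho_2\le1-p_1$ such that $g$ is concave on $[0,\rho_1]$, convex on $[\rho_1,\rho_2]$ and concave on $[\rho_2,1-p_1]$. Also,
$$
g(0)=0,\qquad g'(0)=2(p_1+p_2)-1,\qquad g(1-p_1)=\sum_ip_i(p_1-p_i). \tag{13}
$$

**Part (b).** For an unbalanced prior, (13) gives $g(1-p_1)>0$, which is the first claim.

Suppose also that $p_1+p_2<1/2$. Then $g$ is negative just to the right of zero, so it has a smallest positive root $\rho_0<1-p_1$, and $g<0$ on $(0,\rho_0)$. Concavity gives $g(\rho)\le g'(0)\rho<0$ on $(0,\rho_1]$, so $\rho_0>\rho_1$.

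If $\rho_0<\rho_2$, convexity gives $g>0$ on $(\rho_0,\rho_2]$. In either case, $g$ is concave on $[\max\{\rho_0,\rho_2\},1-p_1]$, nonnegative at the left endpoint and positive at the right endpoint. Thus $g>0$ on all of $(\rho_0,1-p_1]$. The remaining claims follow from Theorem 2(a).

**Part (c).** By (13), $g(0)=0$ and $g'(0)>0$. Apply Theorem 2(a).

**Part (d).** For a balanced prior, $c\ge5$ and part (a) applies. Otherwise part (b) applies, and it suffices to show $g(\rho)<0$ at $\rho=1-\frac52p_1\ge\frac12$.

Put $e_i=p_i-x_i$, so that $\sum_{i\ge2}e_i=\frac32p_1$. By the arithmetic–geometric mean inequality,
$$
2p_ix_i-3x_i^2=4p_ie_i-p_i^2-3e_i^2\le(4-2\sqrt3)p_ie_i\le\tfrac35p_1e_i.
$$
Therefore
$$
g(\rho)\le\rho(\rho+2p_1-1)+\tfrac9{10}p_1^2=p_1\big(\tfrac9{10}p_1-\tfrac12\rho\big)<0.\qquad\square
$$

## Appendix D. Proof of Theorem 4

Put $T=cP$, and let $Q=cq$ be its vector of column sums. Equation (1) gives the formulas of Wu et al. (2021, Theorem 1):
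$$
T_{s,10}=1-\frac{\|T\|^2}{c},\qquad T_{s,01}=\frac{\|Q\|^2-\|T\|^2}{c(c-1)}.
$$
We first prove three bounds, valid at every noise rate, with $t=c\rho_c/(c-1)$.

Let $b_j=\sum_{i\ne j}T_{ij}$, so that $|b|=(c-1)t$. By Cauchy–Schwarz within each column,
$$
\|Q\|^2-\|T\|^2=\sum_j\Big(2T_{jj}b_j+b_j^2-\sum_{i\ne j}T_{ij}^2\Big)\le2|b|+\frac{c-2}{c-1}|b|^2.
$$
Hence
$$
T_{s,01}\le\frac{2t+(c-2)t^2}{c}. \tag{14}
$$

Next let $\Pi=I_c-\mathbf 1\mathbf 1^\top/c$. Then $\|\Pi\|^2=c-1$ and $\langle\Pi,\Pi T\rangle=\operatorname{tr}T-1=(c-1)(1-t)$. By Cauchy–Schwarz,
$$
\|T\|^2-\|Q\|^2/c=\|\Pi T\|^2\ge(c-1)(1-t)^2.
$$
Together with $\|Q\|^2\ge c$, this gives
$$
T_{s,01}+T_{s,10}=1-\frac{\|\Pi T\|^2}{c-1}\le t(2-t), \tag{15}
$$
$$
T_{s,10}\le\frac{c-1}{c}\,t(2-t). \tag{16}
$$

For $t\le1$, the single-sink matrix $(1-t)I_c+t\mathbf 1(1,0,\dots,0)$ attains (14) and (15). The symmetric matrix $(1-t)I_c+t\mathbf 1\mathbf 1^\top/c$ attains (15) and (16). The formula for the maximum now follows from the two decompositions
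$$
R_\omega=(1-2\omega)T_{s,01}+\omega(T_{s,01}+T_{s,10})=(2\omega-1)T_{s,10}+(1-\omega)(T_{s,01}+T_{s,10}).
$$

Suppose that $R_\omega\le\rho_c$ for every noise. As $t\downarrow0$, the ratio $\max R_\omega/\rho_c$ tends to $2(1+(c-2)\omega)/(c-1)$. Thus $2(c-2)\omega\le c-3$, which excludes $c=2$ and forces $\omega<1/2$. At $t=1$ the ratio is $c(1-\omega)/(c-1)$, so $\omega\ge1/c$. These two conditions also exclude $c=3$.

Conversely, suppose $c\ge4$ and $1/c\le\omega\le(c-3)/(2c-4)$. Then $\omega<1/2$. On $0<t\le1$, the ratio is affine in $t$ and is at most one at both ends, so $R_\omega\le\rho_c$. For $t>1$, the bound $T_{s,01}\le1$ and (15) give
$$
R_\omega\le(1-2\omega)+\omega\le1-1/c<\rho_c.\qquad\square
$$
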